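\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Concave Orders of Similarity-Sensitive Entropy\\ for Euclidean Laplace Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Similarity-sensitive entropies form a family indexed by an order $q$, with the Shannon-type entropy at $q=1$ and Rao's quadratic entropy at $q=2$. For the kernel $e^{-|x-y|}$ on $\R^d$, we show that the orders at which the entropy is concave form a closed interval. The interval is $[2-\sqrt2,\,4]$ for $d=1$, $[2-2/\sqrt3,\,2+\sqrt2]$ for $d=3$, and $[1,3]$ for $d=5$. In general dimension, both endpoints lie at distance $d^{-d/2}e^{O(d)}$ from $2$. Thus every dimension has a continuum of orders with nonnegative information gain, but this range shrinks factorially, and only Rao's entropy is concave in all dimensions. The exact values come from a criterion that reduces concavity to a test at a point mass when $|q-2|\ge1$.
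\end{abstract}

\section{Introduction}

An entropy that is to measure uncertainty should not increase, on average, when an observation is made. An index that is to measure diversity should rate a pooled community at least as highly as the average of its parts. Both requirements say that the functional is concave. When distinct states are unrelated, the Havrda--Charv\'at--Tsallis entropies meet them at every positive order. Once a similarity kernel relates the states, concavity can fail.

We study the similarity-sensitive version of this family, introduced by Ricotta and Szeidl~\cite{rs}. Its members are increasing transforms of the Leinster--Cobbold diversities~\cite{lc}. The order $q$ sets the weight given to atypical states. At $q=2$ we obtain Rao's quadratic entropy~\cite{rao}, which is concave for every positive semidefinite kernel.

Two general claims about the other orders have recently been disproved. For $q=1$, Gallego-Posada et al.~\cite{gait} conjectured that positive definiteness and the multiplicative triangle inequality imply concavity. Miller~\cite{miller} gave a counterexample, and proved concavity for the Laplace kernel $e^{-|x-y|}$ on the line. For $q\ge2$, Ricotta and Szeidl asserted concavity for positive semidefinite kernels. Sahasrabuddhe and Lambiotte~\cite{sl} gave a counterexample at $q=6$.

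This leaves a basic question about a standard way of building similarities. If each state has $d$ real features, and similarity decays exponentially with Euclidean distance, which orders can be used?

Our answer has three parts:
\begin{itemize}
\item \textbf{An interval of orders and a test at point masses.}
For the Laplace kernel on $\R^d$, the concave orders form a closed interval $W_d$ around $2$. For $|q-2|\ge1$, membership in $W_d$ is decided by one quadratic form attached to a point mass.
\item \textbf{Exact ranges in dimensions one, three and five.}
We prove
\[
W_1=[2-\sqrt2,\,4],\qquad W_3=[2-2/\sqrt3,\,2+\sqrt2],\qquad W_5=[1,3].
\]
\item \textbf{Factorial collapse.}
Both endpoints of $W_d$ lie at distance $d^{-d/2}e^{O(d)}$ from $2$. As $\theta=|q-2|\to0$, the largest dimension in which order $q$ is concave is therefore asymptotic to $2\log(1/\theta)/\log\log(1/\theta)$.
\end{itemize}
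For $d\notin\{1,3,5\}$ we bound the endpoints but do not evaluate them.

Similarity kernels in this paper are measurable and symmetric, take values in $(0,1]$, and equal $1$ on the diagonal. Products and powers of vectors are taken entrywise. Throughout, we write
\[
\theta:=|q-2|,\qquad s:=\frac{d+1}{2}.
\]

\section{Similarity-Sensitive Entropy of Order \texorpdfstring{$q$}{q}}

\subsection{The entropy family and the Laplace kernel}

\begin{definition}[Entropy of order $q$]
The \emph{typicality} of $x$ under a law $\mu$ is $\tau_\mu(x):=\int K(x,y)\,d\mu(y)$. For real $q$, set
\[
H_{K,q}(\mu):=\int \ell_q(\tau_\mu)\,d\mu\in[0,\infty],\qquad
\ell_q(t):=\frac{1-t^{q-1}}{q-1},\quad \ell_1(t):=-\log t.
\]
\end{definition}

\begin{definition}[Concave orders]
Let $k(x):=e^{-|x|}$ on $\R^d$ and $K(x,y):=k(x-y)$. We write $W_d$ for the set of $q$ such that $H_{K,q}$ is concave on the Borel probability laws on $\R^d$.
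\end{definition}

Rescaling the distance does not change $W_d$, and restriction to a hyperplane gives $W_{d+1}\subseteq W_d$. We use the classical formula
\begin{equation}\label{eq:fourier}
\widehat k(\xi)=\int k(x)e^{-i\xi\cdot x}\,dx=Z_d\,(1+|\xi|^2)^{-s},\qquad Z_d:=\int k(x)\,dx .
\end{equation}
It shows that the Gram matrix of $K$ on distinct points is positive definite. With $T:=1-\Delta$, it also shows that $w\mapsto k*w$ is a bijection of the Schwartz space and that $T^s(k*w)=Z_dw$.

\subsection{Reduction to finite similarity matrices}

Let $K$ be a similarity matrix, let $p\ge0$ be a nonzero vector, and put $\tau=Kp$. Define
\begin{equation}\label{eq:hessian}
D_p(v):=2\sum_i v_i\,\tau_i^{q-2}(Kv)_i+(q-2)\sum_i p_i\,\tau_i^{q-3}(Kv)_i^2 .
\end{equation}
If $p$ is an interior probability vector and $\sum_iv_i=0$, then $D_p(v)$ is the second derivative of $-H_{K,q}(p+tv)$ at $t=0$.

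\begin{definition}[Concavity on the cone]
The matrix $K$ is \emph{$q$-concave on the cone} if $D_p(v)\ge0$ for every nonzero $p\ge0$ and every real vector $v$.
\end{definition}

\begin{lemma}[Finite reduction]\label{lem:reduction}
For the Laplace kernel on $\R^d$, the following are equivalent:
\begin{enumerate}
\item[(a)] $q\in W_d$;
\item[(b)] $H_{K,q}$ is concave on finitely supported laws;
\item[(c)] the Gram matrix of every finite subset of $\R^d$ is $q$-concave on the cone.
\end{enumerate}
\end{lemma}

\begin{proof}
Both (a) and (c) imply (b).

Assume (b). By continuity and homogeneity in $p$, it suffices to check (c) when $p>0$ and $\sum_ip_i=1/2$. Adjoin a translate of the finite set, and use the probability vector $(p,p)$ with the direction $(v,-v)$. As the translate moves to infinity, the nonnegative quantity $D_{(p,p)}(v,-v)$ tends to $2D_p(v)$.

For (a), we adapt the discretization in \cite[App.~B.2]{miller}. Let $\Pi_n$ truncate each coordinate to $[-n,n]$ and round it down to a multiple of $1/n$. Put $\mu_n=(\Pi_n)_\#\mu$. Then $\tau_{\mu_n}(\Pi_nx)\to\tau_\mu(x)$, and $\tau_{\mu_n}(\Pi_nx)\ge\kappa\tau_\mu(x)$ with $\kappa=e^{-\sqrt d}$. The function $\ell_q$ is decreasing, and $\ell_q(\kappa t)=\ell_q(\kappa)+\kappa^{q-1}\ell_q(t)$. Hence
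\begin{equation}\label{eq:rounding}
H_{K,q}(\mu_n)\longrightarrow H_{K,q}(\mu),
\end{equation}
by dominated convergence if the right side is finite, and by Fatou's lemma otherwise. Since $\mu\mapsto\mu_n$ is affine, concavity passes to the limit.
\end{proof}

\section{Changing the Order and Mixing the Law}

In this section $K$ is any positive definite similarity matrix with positive entries, and $L=K^{-1}$.

\subsection{Admissible weights}

\begin{definition}[Admissible pair]
A pair of vectors $(\phi,\beta)$ with $\phi>0$ is \emph{admissible} if
\[
\mathcal E_{\phi,\beta}(f):=\sum_{i,j}L_{ij}(\phi_i+\phi_j)f_if_j+\sum_i\beta_if_i^2\ge0\qquad\text{for all real }f.
\]
\end{definition}

In \eqref{eq:hessian}, substitute $f=Kv$ if $q\ge2$, and $f=\tau^{-\theta}Kv$ if $q\le2$. Both substitutions are invertible, and both give $D_p(v)=\mathcal E_{\phi,\beta}(f)$ with
\begin{equation}\label{eq:pair}
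(\phi,\beta)=\bigl(\tau^\theta,\ (q-2)\,p\,\tau^{\theta-1}\bigr).
\end{equation}
So $K$ is $q$-concave on the cone exactly when all the pairs \eqref{eq:pair} are admissible.

A function $h:(0,\infty)\to(0,\infty)$ is a \emph{complete Bernstein function} if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on the upper half-plane. Such a function has a representation
\begin{equation}\label{eq:cbf}
h(t)=c_0+c_1t+\int_{(0,\infty)}\frac{t}{t+\lambda}\,d\rho(\lambda),
\end{equation}
where $c_0,c_1\ge0$ and $\rho$ is a positive measure with $\int(1+\lambda)^{-1}d\rho<\infty$ \cite[Thm.~6.2]{ssv}.

\begin{lemma}[Means of admissible pairs]\label{lem:means}
Let $h$ be a complete Bernstein function and let $F(a,b):=b\,h(a/b)$. If $(a,\alpha)$ and $(b,\beta)$ are admissible, then so is
\[
\bigl(F(a,b),\ \alpha\,\partial_1F(a,b)+\beta\,\partial_2F(a,b)\bigr).
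\]
\end{lemma}

\begin{proof}
The form of the new pair is linear in $F$, and \eqref{eq:cbf} may be differentiated under the integral. The cases $F=a$ and $F=b$ are the hypotheses, so it remains to treat $F=ab/(a+\lambda b)$. Here $1/F=\lambda/a+1/b$, which gives
\[
F_i+F_j=\lambda\frac{F_iF_j}{a_ia_j}(a_i+a_j)+\frac{F_iF_j}{b_ib_j}(b_i+b_j),\qquad
\partial_1F=\lambda\frac{F^2}{a^2},\qquad \partial_2F=\frac{F^2}{b^2}.
\]
The form of the new pair is therefore $\lambda\mathcal E_{a,\alpha}(Ff/a)+\mathcal E_{b,\beta}(Ff/b)\ge0$.
\end{proof}

\subsection{An interval of orders}

\begin{proposition}[Moving toward order two]\label{prop:interval}
Suppose $K$ is $q_0$-concave on the cone. Then it is $q$-concave on the cone for every $q$ between $q_0$ and $2$. If $q_0<2$, this extends to all $q\in[q_0,4-q_0]$.
\end{proposition}

\begin{proof}
The pair $(\mathbf 1,0)$ is admissible, which settles $q=2$. For $q$ strictly between $q_0$ and $2$, put $\gamma=(q-2)/(q_0-2)\in(0,1)$. Apply Lemma~\ref{lem:means} with $h(t)=t^\gamma$ to the pair \eqref{eq:pair} of order $q_0$ and to $(\mathbf 1,0)$. The result is the pair of order $q$. Finally, replacing $q<2$ by $4-q$ keeps $\phi$ fixed and can only increase $\beta$.
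\end{proof}

\begin{corollary}[Order one controls orders one to three]\label{cor:onethree}
If $K$ is positive definite with positive entries and $H_{K,1}$ is concave on the simplex, then so is $H_{K,q}$ for $1\le q\le3$.
\end{corollary}

\begin{proof}
For $q=1$, $\sum_ip_i=1$ and $\sum_iv_i=0$, expansion gives $D_p(v+tp)=D_p(v)+t^2$. Thus $K$ is $1$-concave on the cone, and Proposition~\ref{prop:interval} applies.
\end{proof}

\subsection{The test at point masses}

\begin{theorem}[Point-mass criterion]\label{thm:pointmass}
Let $K$ be a positive definite similarity matrix with positive entries, and let $\theta=|q-2|\ge1$. Then $K$ is $q$-concave on the cone if and only if, for every state $z$, the matrix
\begin{equation}\label{eq:pointmass}
\Bigl(K_{ij}\bigl(K_{iz}^\theta+K_{jz}^\theta\bigr)+(q-2)K_{iz}K_{jz}\Bigr)_{i,j}
\end{equation}
is positive semidefinite.
\end{theorem}

\begin{proof}
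At $p=\delta_z$, the substitution $f=Kw$ turns the form of \eqref{eq:pair} into the quadratic form of \eqref{eq:pointmass}. It therefore suffices to show that the vectors $p$ with admissible pairs are closed under positive scaling and addition. Scaling $p$ by $\lambda$ multiplies the pair by $\lambda^\theta$.

For addition, take $h(t)=(1+t^{1/\theta})^\theta$. Since $\theta\ge1$, the argument of $1+t^{1/\theta}$ lies in $(0,\pi/\theta)$ when $t$ is in the upper half-plane. So $h$ is a complete Bernstein function. If $p,p'$ have typicalities $\tau,\tau'$, then at $(a,b)=(\tau^\theta,\tau'^\theta)$,
\[
F=(\tau+\tau')^\theta,\qquad
\partial_1F=\Bigl(\frac{\tau+\tau'}{\tau}\Bigr)^{\theta-1},\qquad
\partial_2F=\Bigl(\frac{\tau+\tau'}{\tau'}\Bigr)^{\theta-1}.
\]
Lemma~\ref{lem:means} thus sends the pairs of $p$ and $p'$ to the pair of $p+p'$.
\end{proof}

\section{Concavity for Euclidean Laplace Kernels}

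\begin{theorem}[The concave orders]\label{thm:main}
For every $d\ge1$ we have $W_d=[2-\delta_d^-,\,2+\delta_d^+]$, where
\[
0<\delta_d^-\le\delta_d^+\le2\sin\frac{\pi}{d+1}.
\]
Moreover:
\begin{enumerate}
\item[(a)] $W_1=[2-\sqrt2,\,4]$, $W_3=[2-2/\sqrt3,\,2+\sqrt2]$ and $W_5=[1,3]$.
\item[(b)] There is an absolute constant $C$ such that, for all $d$,
\[
C^{-d}d^{-d/2}\le\delta_d^-\le\delta_d^+\le C^dd^{-d/2}.
\]
\end{enumerate}
\end{theorem}

The expression \eqref{eq:hessian} is continuous in $q$. Lemma~\ref{lem:reduction} and Proposition~\ref{prop:interval} therefore show that $W_d$ is a closed interval containing $2$, with $\delta_d^-\le\delta_d^+$. The next three subsections prove the rest.

\subsection{Obstructions from distant atoms}

\begin{lemma}[Limits of typicalities]\label{lem:far}
If $q\in W_d$, then $k(x-y)(\phi(x)+\phi(y))$ is a positive semidefinite kernel on $\R^d$, both for $\phi(x)=e^{-\theta x_1}$ and for $\phi(x)=(\cosh x_1)^{-\theta}$.
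\end{lemma}

\begin{proof}
Fix a real vector $v$ on a finite set $S$. Take $p=e^R(\delta_{Re_1}+\lambda\delta_{-Re_1})$ with $\lambda\in\{0,1\}$. As $R\to\infty$, its typicality tends to $\tau_\infty(x)=e^{x_1}+\lambda e^{-x_1}$. Extend $v$ to a vector $v_R$ on $S\cup\{\pm Re_1\}$ by requiring $Kv_R=0$ at the two new points. The two new entries tend to zero. By Lemma~\ref{lem:reduction},
\[
0\le D_p(v_R)=2\sum_{x\in S}v_x\tau(x)^{q-2}(Kv_R)_x\longrightarrow2\sum_{x\in S}v_x\tau_\infty(x)^{q-2}(Kv)_x .
\]
This proves positivity for $\phi=\tau_\infty^{q-2}$. Dividing the kernel by $\phi(x)\phi(y)$ preserves positivity and replaces $\phi$ by $1/\phi$.
\end{proof}

\begin{proposition}[One distant atom]\label{prop:one}
If $q\in W_d$, then $\theta\le2\sin(\pi/(d+1))$.
\end{proposition}

\begin{proof}
Multiply the first kernel of Lemma~\ref{lem:far} by $e^{\theta(x_1+y_1)/2}$. This shows that $k(x)\cosh(\theta x_1/2)$ is a positive definite function. It is therefore bounded, so $\theta\le2$. Since $W_d$ is an interval containing $2$, it suffices to treat $\theta<2$.

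The function is then integrable, so its Fourier transform is nonnegative. By analytic continuation of \eqref{eq:fourier}, the transform at $te_1$ is
\[
Z_d\operatorname{Re}\bigl(1-\theta^2/4+t^2+i\theta t\bigr)^{-s}.
\]
For $t\ge0$, the argument of the expression in parentheses takes every value in $[0,\arcsin(\theta/2)]$. Hence $s\arcsin(\theta/2)\le\pi/2$.
\end{proof}

Two atoms give a much stronger bound in high dimension. Their weight couples frequencies near $0$ to frequencies near $s$, where $\widehat k$ is far smaller.

\begin{proposition}[Two distant atoms]\label{prop:two}
If $q\in W_d$, then
\[
\theta\le2\pi\bigl(4+(s+1)^2\bigr)\,e^{\pi(s+1)/2}\,10^{s/2}\,s^{-s}.
\]
\end{proposition}

\begin{proof}
We may assume $0<\theta\le2$. Put $\phi(t)=(\cosh t)^{-\theta}$ and $m(\xi)=(1+\xi^2)^s$. Test the second kernel of Lemma~\ref{lem:far} against $w(x_1)\mathbf 1_{[0,R]^{d-1}}(x_2,\dots,x_d)$, divide by $R^{d-1}$, and let $R\to\infty$. We find that $k_1(t-t')(\phi(t)+\phi(t'))$ defines a nonnegative bounded form on $L^2(\R)$, where $k_1$ is the marginal of $k$ and $\widehat k_1=Z_d/m$. Taking $\widehat w=mu$ gives
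\[
\mathcal B(u,u):=\iint\widehat\phi(\xi-\eta)\bigl(m(\xi)+m(\eta)\bigr)u(\xi)u(\eta)\,d\xi\,d\eta\ge0
\]
for every bounded real $u$ with compact support.

The beta integral and the product formula for $\Gamma$ give
\[
\widehat\phi(\zeta)=\frac{2^{\theta-1}}{\Gamma(\theta)}\Bigl|\Gamma\Bigl(\frac{\theta+i\zeta}2\Bigr)\Bigr|^2
=\widehat\phi(0)\prod_{n\ge0}\Bigl(1+\frac{\zeta^2}{(\theta+2n)^2}\Bigr)^{-1}.
\]
Thus $\widehat\phi$ is positive and decreasing in $|\zeta|$, and its integral is $2\pi$. For $\zeta>0$, the factors with $n\ge1$ have product at least $(\pi\zeta/2)/\sinh(\pi\zeta/2)\ge e^{-\pi\zeta/2}$. Also $\widehat\phi(0)\ge\int e^{-\theta|t|}dt=2/\theta$. Therefore
\begin{equation}\label{eq:sech}
\widehat\phi(\zeta)\ge\frac{2\theta}{4+\zeta^2}\,e^{-\pi\zeta/2}.
\end{equation}
Take $u_1=\mathbf 1_{[0,1]}$ and $u_2=\mathbf 1_{[s,s+1]}$. Since $1+(s+1)^2\le5s^2$,
\[
\mathcal B(u_1,u_1)\le4\pi\,2^s,\qquad \mathcal B(u_2,u_2)\le4\pi(5s^2)^s,\qquad \mathcal B(u_1,u_2)\ge s^{2s}\,\widehat\phi(s+1).
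\]
Cauchy--Schwarz for $\mathcal B$ yields $\widehat\phi(s+1)\le4\pi\,10^{s/2}s^{-s}$. Now apply \eqref{eq:sech}.
\end{proof}

\subsection{Dimensions one, three and five}

Let $\Lambda_d(\theta)$ be the largest real $\lambda$ such that
\begin{equation}\label{eq:weighted}
2\int_{\R^d}e^{-\theta|x|}\,f\,T^sf\,dx\ge\lambda Z_d\,f(0)^2\qquad\text{for all real Schwartz functions }f,
\end{equation}
with $\Lambda_d(\theta)=-\infty$ if there is none.

\begin{lemma}[One weighted inequality]\label{lem:lambda}
If $\theta=|q-2|\ge1$, then $q\in W_d$ if and only if $\Lambda_d(\theta)\ge2-q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reduction}, Theorem~\ref{thm:pointmass} and translation invariance, $q\in W_d$ exactly when
\[
k(x-y)\bigl(k(x)^\theta+k(y)^\theta\bigr)+(q-2)k(x)k(y)
\]
is positive semidefinite. This kernel is bounded and continuous, so it is equivalent to test it against Schwartz functions $w$. With $f=k*w$, the resulting quadratic form is $2Z_d^{-1}\int k^\theta f\,T^sf+(q-2)f(0)^2$.
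\end{proof}

\begin{proposition}[Sharp constants for $d=1$ and $d=3$]\label{prop:onethree}
We have $\Lambda_1(\theta)=\sqrt{4-\theta^2}$ for $0<\theta<2$, and $\Lambda_3(\theta)=\sqrt{4-2\theta^2}$ for $0<\theta<\sqrt2$.
\end{proposition}

\begin{proof}
Put $r=|x|$, $A=1-\theta^2/4$ and $g=e^{-\theta r/2}f$. Multiplication by $e^{\pm\theta r/2}$ is continuous on the $H^s$ functions supported in a fixed ball. For $d=3$, this holds because the second derivatives of the multiplier are locally $O(1/r)$ and $H^2\subset L^\infty$. Hence the functions $g$ are dense in $H^s(\R^d)$, and we may optimize over that space.

For $d=1$ we have $Z_1=2$ and
\[
\int e^{-\theta r}f\,Tf=\int\bigl((e^{-\theta r}f)'f'+e^{-\theta r}f^2\bigr)=\int(g'^2+Ag^2)\ge2\sqrt A\,g(0)^2,
\]
with equality for $g=e^{-\sqrt A\,r}$.

For $d=3$ we have $Z_3=8\pi$ and
\[
T(e^{\mp\theta r/2}g)=e^{\mp\theta r/2}\bigl[(A-\Delta)g\pm\theta(\partial_rg+g/r)\bigr].
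\]
Also $\|\partial_rg+g/r\|_2=\|\partial_rg\|_2$, because $\int_0^\infty\partial_r(rg^2)\,dr=0$. Hence
\[
\int e^{-\theta r}f\,T^2f=\int T(e^{-\theta r}f)\,Tf=\|(A-\Delta)g\|_2^2-\theta^2\|\partial_rg\|_2^2
\ge\int P\,|\widehat g|^2\,\frac{d\xi}{(2\pi)^3},
\]
with equality for radial $g$. Here $P=(|\xi|^2-A)^2+b^2|\xi|^2$ and $b=\sqrt{4-2\theta^2}$. The substitution $u=t-A/t$ gives
\[
\int\frac1P\,\frac{d\xi}{(2\pi)^3}=\frac1{2\pi^2}\int_0^\infty\frac{dt}{(t-A/t)^2+b^2}=\frac1{4\pi b}.
\]
By Cauchy--Schwarz, the form is at least $4\pi b\,g(0)^2$. Equality holds for the radial function with $\widehat g=1/P$.
\end{proof}

\begin{proposition}[The five-dimensional inequality]\label{prop:five}
We have $\Lambda_5(1)\ge1$.
\end{proposition}

\begin{proof}[Proof idea]
After conjugation by $e^{-|x|/2}$, the symmetric part of $T^3$ is a sum of two nonnegative operators. Two explicit test functions recover $f(0)$ from the corresponding quadratic forms. Appendix~\ref{app:five} contains the full proof.
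\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The constants in Proposition~\ref{prop:onethree} are nonnegative. By Lemma~\ref{lem:lambda} and closedness, $4\in W_1$ and $2+\sqrt2\in W_3$. Proposition~\ref{prop:one} shows that these are the upper endpoints. For $q=2-\theta\le1$, the condition $\Lambda_d(\theta)\ge\theta$ reads $\theta\le\sqrt2$ when $d=1$, and $\theta\le2/\sqrt3$ when $d=3$. This gives the lower endpoints.

Proposition~\ref{prop:five} gives $1\in W_5$. Thus $1\le\delta_5^-\le\delta_5^+\le2\sin(\pi/6)=1$.
\end{proof}

The case $d=5$ also shows that the range in Corollary~\ref{cor:onethree} cannot be enlarged.

\subsection{Orders close to two}

Theorem~\ref{thm:pointmass} does not apply when $\theta<1$. There we need an estimate that is uniform over all laws.

\begin{proposition}[Concavity near order two]\label{prop:near}
Let $d\ge3$ be odd. If $|q-2|\le(12\cdot462^s\,s!)^{-1}$, then $q\in W_d$.
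\end{proposition}

\begin{proof}[Proof idea]
We compare the Hessian with a squared Sobolev norm of order $s$. Each error term contains a derivative of $\tau^{\pm\theta/2}$, which costs at most $\theta\,s!\,e^{O(s)}$ apart from singularities at the atoms. A local Hardy inequality absorbs these singularities, with constants independent of the law. Appendix~\ref{app:near} contains the full proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Both $s^s$ and $\Gamma(s+1)$ equal $d^{d/2}e^{O(d)}$. The upper bound is Proposition~\ref{prop:two}. The lower bound follows from Proposition~\ref{prop:near} and the inclusions $W_{d+1}\subseteq W_d$.
\end{proof}

\begin{corollary}[Critical dimension]
The only order in every $W_d$ is $q=2$. As $\theta=|q-2|\to0$ with $q\ne2$,
\[
\max\{d:q\in W_d\}=(2+o(1))\,\frac{\log(1/\theta)}{\log\log(1/\theta)}.
\]
\end{corollary}

\begin{proof}
Invert the relation $\log(1/\delta_d^\pm)=\tfrac12d\log d+O(d)$.
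\end{proof}

\subsection{Conditional entropy and information gain}

Following \cite{miller}, we keep the kernel on $X$ fixed and put $H_{K,q}(X\mid Y):=\E[H_{K,q}(\mu_{X\mid Y})]$.

\begin{corollary}[Inference with $d$ features]
Let $X$ take values in a standard Borel space, let $G$ be a measurable map from that space to $\R^d$, and let $K(\omega,\omega')=e^{-|G(\omega)-G(\omega')|}$. If $q\in W_d$, then every Markov chain $X\to Y\to Y'$ satisfies
\[
H_{K,q}(X\mid Y)\le H_{K,q}(X\mid Y')\le H_{K,q}(X).
\]
If $q\notin W_d$, there are a finitely valued $X$ in $\R^d$ and a binary $Y$ with $H_{K,q}(X\mid Y)>H_{K,q}(X)$ for the Laplace kernel.
\end{corollary}

\begin{proof}
The entropies depend only on the law and conditional laws of $G(X)$, so we may work in $\R^d$. Let $\nu$ be a random law with mean $\mu$. Jensen's inequality on a finite simplex gives $\E H_{K,q}(\nu_n)\le H_{K,q}(\mu_n)$. By \eqref{eq:rounding} and Fatou's lemma, $\E H_{K,q}(\nu)\le H_{K,q}(\mu)$. Apply this to $\mu_{X\mid Y'}$, and to $\mu_{X\mid Y}$ conditionally on $Y'$.

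If $q\notin W_d$, Lemma~\ref{lem:reduction} provides a mixture of two finitely supported laws that violates concavity. Let $Y$ label the component.
\end{proof}

\section{Discussion and Future Directions}

\subsection{Interpretation and Related Work}

\paragraph*{Choosing an order.}
The additive $\beta$-diversity of a collection of communities is the entropy of their mixture minus their mean entropy. Theorem~\ref{thm:main} gives ranges in which it is nonnegative for every data set with Euclidean Laplace similarities. With at most three features, any order from $0.85$ to $3.41$ will do. With five features, the range is exactly $[1,3]$. With six or more, Proposition~\ref{prop:one} excludes both $q=1$ and $q=3$. These are worst-case statements, and a particular finite configuration may allow more orders.

\paragraph*{Earlier concavity results.}
The closest result is Miller's theorem that $1\in W_1$ \cite[Thm.~4.4]{miller}. We borrow from its proof the use of the inverse similarity matrix. That proof depends on the signs of the entries of the inverse, which play no role here. Sahasrabuddhe and Lambiotte~\cite[Thm.~1]{sl} show that at $q=3$ the region of strict concavity is convex. At that order \eqref{eq:hessian} is linear in $p$. The proof of Theorem~\ref{thm:pointmass} gives a related convexity property on the cone whenever $|q-2|\ge1$.

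\paragraph*{Sources of the methods.}
Writing a mean as a mixture of parallel sums, as in Lemma~\ref{lem:means}, comes from the theory of Kubo and Ando~\cite{ka}. The link between the Laplace kernel and $(1-\Delta)^{(d+1)/2}$ is central to Meckes's work on magnitude~\cite{meckes}. Barcel\'o and Carbery~\cite{bc} use the locality of this operator to obtain exact results in odd dimensions, as we do. At $\theta=1$, inequality \eqref{eq:weighted} weights an elliptic operator by its own fundamental solution. Maz'ya~\cite{mazya} studied this kind of positivity for homogeneous operators in connection with the Wiener test, and there too it holds only in certain dimensions.

\subsection{Further Directions}

\paragraph*{The remaining endpoints.}
For $d=2$ and $d=4$, Lemma~\ref{lem:lambda} characterizes both endpoints, but the operator in \eqref{eq:weighted} is nonlocal. We do not know whether the formula $\delta_d^+=2\sin(\pi/(d+1))$, proved here for $d=1,3,5$, also holds in these two dimensions. Proposition~\ref{prop:two} shows that it fails for large $d$. The first dimension where it fails is open, as is the exponential factor in Theorem~\ref{thm:main}(b).

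\paragraph*{Other geometries.}
Appendix~\ref{app:norms} shows that the range of concave orders shrinks with dimension for every norm. It would be useful to know which norm gives the widest range in a given dimension.

\appendix

\section*{Proofs and Technical Lemmas}

\section{The weighted inequality in dimension five}\label{app:five}

We prove Proposition~\ref{prop:five} for all bounded smooth $f$ with bounded derivatives of every order. Let $\langle\cdot,\cdot\rangle$ be the inner product for the uniform law on $S^4$, and let $\Delta_S$ be the spherical Laplacian. Write $\partial=d/dr$ and set
\[
a=\tfrac{\sqrt3}2,\qquad c=2-\Delta_S,\qquad B=a^2-\partial^2+cr^{-2},\qquad E=B-2a^2,\qquad g=r^2e^{-r/2}f.
\]
The operator $c$ is symmetric, commutes with $r$ and $\partial$, and satisfies $c\ge2$. In polar coordinates, $r^2e^{-r/2}Tf=(B-\partial)g$. Since $Z_5=24\,|S^4|$, we must prove
\begin{equation}\label{eq:goal}
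I(f):=\int_0^\infty r^4e^{-r}\langle f,T^3f\rangle\,dr=\int_0^\infty\langle g,(B-\partial)^3g\rangle\,dr\ge12f(0)^2 .
\end{equation}

\subsection{A sum of squares}

The formally symmetric part of $(B-\partial)^3$ is $M=B^3+B\partial^2+\partial B\partial+\partial^2B$. Direct calculation gives
\begin{gather*}
\partial^2=a^2+cr^{-2}-B,\qquad
\partial^2B-2\partial B\partial+B\partial^2=6cr^{-4},\\
r^{-2}B+Br^{-2}=2r^{-1}Br^{-1}-2r^{-4}.
\end{gather*}
Substituting these identities,
\begin{align*}
M&=B^3-3B^2+\tfrac94B+\tfrac32c\,(r^{-2}B+Br^{-2})-3cr^{-4}\\
&=EBE+3c\,r^{-1}(B-2r^{-2})r^{-1}.
\end{align*}
Put $y=Eg$ and $\chi=g/r$. Both are smooth on $[0,\infty)\times S^4$, vanish at $r=0$, and decay exponentially. We claim that $I(f)$ equals
\[
J(f):=\int_0^\infty\Bigl(\langle y',y'\rangle+\langle y,(a^2+cr^{-2})y\rangle+3\langle\chi',c\chi'\rangle+3\langle\chi,c\,(a^2+(c-2)r^{-2})\chi\rangle\Bigr)dr .
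\]

By the formula for $M$, the symmetric bilinear forms of $I$ and $J$ differ only by boundary terms. For a pair $f_1,f_2$, these are multiples of $r^{-l}\langle c^jg_1^{(m)},g_2^{(n)}\rangle$ with $l+m+n\le5$. They vanish at infinity. They vanish at zero whenever the orders of vanishing of $g_1$ and $g_2$ sum to at least six. Write $f=f(0)+h$ and consider three pairs.
\begin{itemize}
\item For $(h,h)$, both orders are at least three.
\item For $(1,h)$, the function $g_1$ is radial and has order two. We may replace $g_2$ by its spherical average. This has order at least four, because the linear part of $h$ averages to zero.
\item For $(1,1)$, we have $y=(2r-r^2)e^{-r/2}$ and $\chi=re^{-r/2}$. The four terms of $J(1)$ are $2$, $10$, $3$ and $9$. Their sum is $24=I(1)$.
\end{itemize}
This proves the claim.

\subsection{Recovering the value at the origin}

Spherical averaging commutes with all the operators above, and each term of $J$ is nonnegative. Averaging therefore cannot increase $J$. We may assume that $g$ is radial, so that $c=2$ and $g=f(0)r^2+O(r^3)$. Then $J=[y,y]_1+6[\chi,\chi]_2$, where
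\[
[u,v]_1=\int_0^\infty\bigl(u'v'+(a^2+2r^{-2})uv\bigr)dr,\qquad
[u,v]_2=\int_0^\infty(u'v'+a^2uv)\,dr .
\]
Take $y_0=re^{-ar}$ and $\chi_0=(3ar+a^2r^2)e^{-ar}$. Differentiation gives
\[
\psi:=By_0=2(a+r^{-1})e^{-ar},\qquad B\psi=0,\qquad (a^2-\partial^2)\chi_0=2a^2r\psi .
\]
In particular $E\psi=-2a^2\psi$. As $r\to0$ we have $g\psi'-g'\psi\to-6f(0)$. Integration by parts now yields
\[
[y,y_0]_1=\int_0^\infty(Eg)\psi\,dr=6f(0)-2a^2\int_0^\infty g\psi\,dr=6f(0)-[\chi,\chi_0]_2 .
\]
Moreover $[y_0,y_0]_1=\int y_0\psi=3/(2a)$ and $[\chi_0,\chi_0]_2=2a^2\int r\psi\chi_0=17a/2$. By Cauchy--Schwarz,
\[
36f(0)^2\le\Bigl(\frac3{2a}+\frac{17a}{12}\Bigr)J=\frac{41\sqrt3}{24}\,J\le3J .
\]
This proves \eqref{eq:goal}.

\section{Concavity near order two}\label{app:near}

Let $d=2s-1\ge3$ with $s$ an integer, and use the Sobolev norms
\[
\|h\|_{H^j}^2=\int(1+|\xi|^2)^j|\widehat h|^2\frac{d\xi}{(2\pi)^d}=\sum_{i=0}^j\binom ji\int|\nabla^ih|^2 .
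\]
Fix nonnegative weights $p_z$, not all zero, on a finite set $S\subset\R^d$. Put $\tau(x)=\sum_zp_zk(x-z)$. For $x\notin S$, define
\[
\pi_x(z)=\frac{p_zk(x-z)}{\tau(x)},\qquad \varrho_z(x)=\max\{1,|x-z|^{-1}\},\qquad M_j(x)=\sum_z\pi_x(z)\varrho_z(x)^j .
\]
Since $\pi_x$ is a probability vector, H\"older's inequality gives $M_iM_j\le M_{i+j}$. Also $M_j$ is nondecreasing in $j$.

\subsection{Derivatives of the typicality}

\begin{lemma}\label{lem:deriv}
For a unit vector $\omega$, an exponent $|\beta|\le1$ and $m\ge1$,
\[
|\partial_\omega^m\tau^\beta|\le|\beta|\,8^m\,m!\,M_{m-1}\,\tau^\beta\qquad\text{on }\R^d\setminus S.
\]
\end{lemma}

\begin{proof}
Let $r=|x-z|$, and let $\alpha$ be the angle between $x-z$ and $\omega$. Then
\[
|x-z+t\omega|=r\,(1+e^{i\alpha}t/r)^{1/2}(1+e^{-i\alpha}t/r)^{1/2}.
\]
The right side is holomorphic for $|t|<r$. Its Taylor coefficients are bounded in modulus by those of $r(1-t/r)^{-1}$. So for complex $|t|\le1/(2\varrho_z)$ it differs from $r$ by at most $1/\varrho_z\le1$. On this disc, the continuation of $k(x-z+t\omega)/k(x-z)$ differs from $1$ by at most $2/\varrho_z$. Cauchy's estimate, averaged over $\pi_x$, gives
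\[
\frac{\tau(x+t\omega)}{\tau(x)}=1+\sum_{m\ge1}c_mt^m,\qquad |c_m|\le4^mM_{m-1}.
\]
Raise this series to the power $\beta$. The coefficient of $t^m$ is the sum of $\binom\beta n c_{m_1}\cdots c_{m_n}$ over the $2^{m-1}$ compositions $m=m_1+\dots+m_n$. Since $|\binom\beta n|\le|\beta|$, each term has modulus at most $|\beta|\,4^mM_{m-1}$.
\end{proof}

\begin{lemma}\label{lem:hardy}
For $0\le j\le s-1$ and $h\in H^j(\R^d)$, we have $\|M_jh\|_2\le3\cdot6^{j/2}\|h\|_{H^j}$.
\end{lemma}

\begin{proof}
By density we may take $h$ smooth. Let $U$ be the unit ball, let $r=|x|$, and let $1\le i\le s-1$, so that $d-2i\ge1$. Integrating the divergence of $h^2(r^{-2i}-r^{2-2i})\,x$ over $U$ gives
\[
(d-2i)\int_Ur^{-2i}h^2\le(d-2i+2)\int_Ur^{2-2i}h^2+2\int_Ur^{1-2i}|h||\nabla h| .
\]
By Young's inequality, $\int_Ur^{-2i}h^2\le6\int_Ur^{2-2i}(h^2+|\nabla h|^2)$. Iterating,
\begin{equation}\label{eq:localhardy}
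\int_Ur^{-2j}h^2\le6^j\int_U\sum_{i=0}^j\binom ji|\nabla^ih|^2 .
\end{equation}

The triangle inequality gives $k(x-z)\le\tau(x)/\tau(z)\le1/k(x-z)$. Put $\sigma_z=p_z/\tau(z)$. For $|x-z|<1$ it follows that $\pi_x(z)\le\sigma_z\le e^2\pi_x(z)$. Hence
\[
M_j(x)^2\le1+\sum_{|x-z|<1}\sigma_z|x-z|^{-2j},\qquad \sum_{|x-z|<1}\sigma_z\le e^2 .
\]
Apply \eqref{eq:localhardy} around each $z$ and sum with weights $\sigma_z$. This gives $\|M_jh\|_2^2\le(1+e^26^j)\|h\|_{H^j}^2$, and $1+e^26^j\le9\cdot6^j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:near}}

By Lemma~\ref{lem:reduction}, we must show that the pair \eqref{eq:pair} is admissible. Writing $f=k*w$, this means
\begin{equation}\label{eq:Q}
Q:=2\int\tau^\theta f\,dw+(q-2)\sum_zp_z\tau(z)^{\theta-1}f(z)^2\ge0
\end{equation}
for every signed measure $w$ on $S$. By mollification it suffices to prove \eqref{eq:Q} when $w$ has a smooth, compactly supported density. Then $f$ is a Schwartz function.

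Put $\psi=\tau^{\theta/2}$ and $g=\psi f$. Both $g$ and $\psi g$ belong to $H^s$. Indeed, by Lemma~\ref{lem:deriv}, their derivatives of order $1\le m\le s$ decay rapidly at infinity and are $O(|x-z|^{1-m})$ near $z\in S$. These derivatives are square integrable because $2(s-1)<d$. They are also the weak derivatives, since the boundary terms on small spheres around $S$ tend to zero. As $T^sf=Z_dw$,
\begin{equation}\label{eq:Qsobolev}
Q=\frac2{Z_d}\langle\psi g,\psi^{-1}g\rangle_{H^s}+(q-2)\sum_z\frac{p_z}{\tau(z)}g(z)^2 .
\end{equation}

For $j\le s$, Leibniz's rule gives $\partial_\omega^j(\psi^{\pm1}g)=\psi^{\pm1}(\partial_\omega^jg+R^\pm)$. By Lemmas~\ref{lem:deriv} and~\ref{lem:hardy}, and since $1+8\sqrt6<21$,
\[
\|R^\pm\|_2\le\frac\theta2\sum_{m=1}^j\binom jm8^mm!\,\|M_{m-1}\partial_\omega^{j-m}g\|_2\le\eta\,\|g\|_{H^s},
\qquad \eta:=2\theta\cdot21^s\,s!.
\]
Let $\omega$ be uniform on the unit sphere and put $b_j=\E\,\omega_1^{2j}$. Plancherel's theorem gives
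\[
\langle u,v\rangle_{H^s}=\sum_{j=0}^s\binom sj\frac1{b_j}\,\E\int\partial_\omega^ju\,\partial_\omega^jv,\qquad
b_j\ge b_s=\prod_{i=0}^{s-1}\frac{2i+1}{d+2i}\ge\frac{s!}{(4s)^s}\ge11^{-s}.
\]
The hypothesis on $\theta$ says that $\eta\le22^{-s}/6$. Therefore
\[
\langle\psi g,\psi^{-1}g\rangle_{H^s}\ge\bigl(1-22^s(2\eta+\eta^2)\bigr)\|g\|_{H^s}^2\ge\tfrac12\|g\|_{H^s}^2 .
\]

For the last term of \eqref{eq:Qsobolev}, let $K$ be the Gram matrix on the support of $p$. The inequality $2u_xu_y\le u_x^2p_y/p_x+u_y^2p_x/p_y$ gives $K\preceq\operatorname{diag}(\tau/p)$, so $\operatorname{diag}(p/\tau)\preceq K^{-1}$. By \eqref{eq:fourier}, $k(x-y)$ is the reproducing kernel for $Z_d^{-1}\langle\cdot,\cdot\rangle_{H^s}$. Projecting $g$ onto the span of the functions $k(\cdot-z)$ with $p_z>0$, we obtain
\[
\sum_z\frac{p_z}{\tau(z)}g(z)^2\le\sum_{x,y}(K^{-1})_{xy}\,g(x)g(y)\le Z_d^{-1}\|g\|_{H^s}^2 .
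\]
Thus $Q\ge(1-\theta)Z_d^{-1}\|g\|_{H^s}^2\ge0$, as required.

\section*{Additional Results}

\section{An obstruction for every norm}\label{app:norms}

\begin{proposition}
Let $\|\cdot\|$ be any norm on $\R^d$ and let $K(x,y)=e^{-\|x-y\|}$. If $H_{K,q}$ is concave on finitely supported laws, then $|q-2|\le\pi/\sqrt{d+1}$. In particular, $H_{K,1}$ is not concave on any normed space of dimension at least nine.
\end{proposition}

\begin{proof}
Let $X$ have density proportional to $e^{-\|x\|}$, and choose linear coordinates in which $\E XX^\top=I$. Let $y$ be a point where the norm is differentiable, with gradient $a$.

The implication (b)$\Rightarrow$(c) in Lemma~\ref{lem:reduction} holds for any norm, with the same proof. Repeat the proof of Lemma~\ref{lem:far} with the single atom $e^{R\|y\|}\delta_{Ry}$, whose typicality tends to $e^{a\cdot x}$. It follows that $e^{-\|x\|}\cosh(\theta\,a\cdot x/2)$ is a positive definite function.

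The function $(\pi^2-t^2)/\cosh(t/2)$ is also positive definite, since its Fourier transform is $4\pi^3\tanh^2(\pi\xi)/\cosh(\pi\xi)$. Set $t=\theta\,a\cdot x$ and multiply the two functions. The product $e^{-\|x\|}(\pi^2-\theta^2(a\cdot x)^2)$ is positive definite and integrable, so its integral is nonnegative. This says that $\theta|a|\le\pi$.

Hence $\theta\|y\|=\theta\,a\cdot y\le\pi|y|$ for almost every $y$. The variable $\|X\|$ has a gamma law of shape $d$, so $\theta^2d(d+1)=\theta^2\,\E\|X\|^2\le\pi^2\,\E|X|^2=\pi^2d$.
\end{proof}

\end{document}
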